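\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{question}{Question}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{D_{\mathsf{KL}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Geometric Upper Bounds for Distributed Estimation of Exponential Families under Communication Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $n$ sensors observes one sample from an unknown member of a known $d$-dimensional exponential family and may send $k$ bits. We show that the distribution can be estimated with squared Hellinger risk
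\[
O\left(\frac{d^2\log^6(endB)}{n\min\{k,d\}}\right),
\]
where $B\ge1$ bounds the symmetrized Kullback--Leibler divergence between members of the family. The protocol uses public randomness and $O(\log(endB))$ rounds, and each sensor speaks once. The bound holds for all $n$ and needs no further condition on the base measure, the tails of the sufficient statistic, or the Fisher information. It matches the known lower bound for the Gaussian location model, which is therefore the hardest such family up to the logarithmic factor. We prove the corresponding bound in total variation for densities that are monotone and Lipschitz in a linear statistic. These include mixtures of known components and logistic regression with a known design of finite mean norm.

The quantizer is chosen from the shape of the current confidence set, through the $MM^*$ estimate of convex geometry, and no local approximation of the likelihood is used. We also show that the bound fails without interaction, for general smooth families, and under slight misspecification.
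\end{abstract}

\tableofcontents

\section{Introduction}
When data are collected by many devices and analyzed at one place, the bandwidth of each device limits the accuracy of the analysis. A standard model has
\[
X_1,\dots,X_n\overset{\text{i.i.d.}}{\sim}P_\theta,\qquad \theta\in\Theta\subseteq\R^d,
\]
where sensor $i$ holds $X_i$ and may communicate $k$ bits. In a blackboard protocol ($\Pi_{\mathsf{BB}}$) the sensors write their bits publicly, with arbitrary interaction. In a simultaneous protocol ($\Pi_{\mathsf{SMP}}$) no sensor sees another's message. Both allow public randomness. We study the distributed minimax risk in squared Hellinger distance,
\[
R^\star(n,k,\Theta)\triangleq\inf_{\Pi_{\mathsf{BB}}}\ \inf_{\widehat P}\ \sup_{\theta\in\Theta}\E_\theta\, h^2(\widehat P,P_\theta).
\]
This loss does not depend on the parametrization, so different models can be compared.

Han, \"Ozg\"ur and Weissman \cite{HOW} proved general lower bounds for this model. Under their regularity conditions, the effective sample size is at most of order $n2^k/d$, and at most of order $nk/d$ if the score is sub-Gaussian. They expected the factor $d$ to be the true price for $k=1$, since $d$ sensors can share out the coordinates of one observation. They also asked what other dependences on $k$ can occur. Both points call for an upper bound that covers a whole class of models.

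Sharing out coordinates works for product distributions, but it is unclear what it should mean for an Ising model at low temperature, or for a Gaussian with an unknown and badly conditioned covariance. The natural coordinates are those in which the sufficient statistic is isotropic, and they depend on the unknown parameter. A pilot estimate need not reveal them, because distributions that are close in Hellinger distance can have very different Fisher information. Quantization noise that is harmless in one direction can then swamp the signal in another.

We show that these difficulties cost only logarithmic factors. Throughout, the model is known and contains the true distribution. The contributions are as follows.
\begin{enumerate}
\item Every $d$-dimensional exponential family of symmetrized Kullback--Leibler (KL) diameter at most $B$ has $R^\star\lesssim d^2/(n(k\wedge d))$, up to a factor polylogarithmic in $ndB$. Up to that factor, the Gaussian location model is the hardest of these families. If the family is minimal, $\Theta$ has an interior point and $n$ is large, then the dependence on $k$ lies between the linear and exponential laws of \cite{HOW}, again up to that factor.
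\item The same rate holds in squared total variation for densities that are monotone and Lipschitz in a $d$-dimensional linear statistic, under an analogous diameter bound. The one-bit protocol for these families can be made locally private.
\item The logarithmic dependence on $B$ requires interaction. Smoothness in $\theta$ cannot replace the linear structure, and being close to an exponential family is not enough.
\end{enumerate}
These results concern sample size and communication. We make no claim of computational efficiency.

\subsection{Related Work}
Lower bounds for Gaussian means were obtained in \cite{ZDJW,GMN,BGMNW}, and for general models in \cite{HOW,BHO,ACST}. Matching protocols are known for particular models, including Gaussian means \cite{GMN,CW}, discrete distributions \cite{HMOW,ACT}, and scalar means under moment conditions \cite{LS}. Unbiased vector quantizers \cite{SYKM,QSGD} apply to any model, but they control the error in a fixed Euclidean norm. Passing from this norm to a distance between distributions brings in the conditioning of the model, or a power of its diameter. Statistical query algorithms for convex programs \cite{FGV} give another general route, with larger polynomial costs. We know of no earlier bound of order $d^2/(nk)$, up to logarithms, that is uniform over exponential families.

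Several ingredients have clear precedents. Alternating between rescaling and discarding outliers goes back to \cite{BFKV,DV}, and recursive preconditioning is used for private Gaussian estimation in \cite{KLSU}. Our one-bit encoder is a variant of the random halfspace mechanism of \cite{DJW}, applied on dyadic scales; see \cite{LS} for multiscale one-bit estimation on the line. Gaussian mean width controls the error of private mean estimation in \cite{BBNS}. Our bound on the sampling error is in the spirit of Talagrand's embedding of subspaces of $L_1$ \cite{Tal}, and it ends with a self-bounding step as in \cite{Rud}. What is new here is the choice of Euclidean structure from the confidence set, together with the three-point inequalities of Section \ref{sec.geo}. They show that this single choice suits all remaining candidates at once.

\subsection{Notation}
We write $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$. For densities $p,q$, let $h^2(P,Q)=\int(\sqrt p-\sqrt q)^2$ and $\|P-Q\|_\TV=\frac12\int|p-q|$. Integrals over the sample space $\mathcal X$ are taken against a $\sigma$-finite measure $\mu$. For a symmetric convex body $K$, let $\|\cdot\|_K$ be the norm with unit ball $K$, and let $\|v\|_K^*=\max_{u\in K}\ip uv$. The letter $G$ denotes a standard Gaussian vector, and $c,C$ denote positive absolute constants that may change from line to line. Finally,
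\[
\Lambda\triangleq\log(endB).
\]

\subsection{Organization}
Section \ref{sec.main} states the assumptions, the two main theorems and their applications. Section \ref{sec.protocol} describes the protocol and reduces its analysis to a truncation problem. Section \ref{sec.geo} solves that problem and proves the theorems. Section \ref{sec.discussion} discusses their limits. The appendices contain the remaining proofs.

\section{Main Results}\label{sec.main}
\subsection{Assumptions}
Let $T:\mathcal X\to\R^d$ be measurable and let $B\ge1$.

\begin{assumption}[Exponential family]\label{a.exp}
The densities are $p_\theta(x)=\exp(\ip\theta{T(x)}-A(\theta))$ for $\theta\in\Theta\subseteq\R^d$, and
\[
\KL(P_\theta\|P_{\theta'})+\KL(P_{\theta'}\|P_\theta)\le B\qquad\text{for all }\theta,\theta'\in\Theta.
\]
\end{assumption}

The set $\Theta$ need not be open or convex. Some restriction on its size is necessary. For example, locating the mean of $\mathcal N(\theta,1)$ to constant accuracy within $[0,\sqrt B]$ takes $\Omega(\log B)$ bits.

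The second assumption allows other monotone functions in place of the exponential, and the function may vary with $x$.

\begin{assumption}[Monotone family]\label{a.mon}
The set $\Theta\subseteq\R^d$ is bounded, and there is a probability density $q$ such that the following hold for all $\theta,\theta'\in\Theta$ and $x\in\mathcal X$.
\begin{enumerate}
\item \textbf{Monotonicity condition}: $(p_\theta(x)-p_{\theta'}(x))\ip{\theta-\theta'}{T(x)}\ge0$.
\item \textbf{Lipschitz condition}: $|p_\theta(x)-p_{\theta'}(x)|\le(p_\theta(x)+p_{\theta'}(x)+q(x))\,|\ip{\theta-\theta'}{T(x)}|$.
\item \textbf{Diameter condition}: $\int(p_\theta-p_{\theta'})\ip{\theta-\theta'}T\le B$.
\end{enumerate}
\end{assumption}

The first two conditions imply that, for each $x$, the value $p_\theta(x)$ is a nondecreasing function of $\ip\theta{T(x)}$. Any other Lipschitz constant can be moved into $B$ by rescaling $T$.

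\subsection{Main Theorems}
In an \emph{$L$-round protocol} the sensors are divided into $L$ batches. Each sensor sends one $k$-bit message, which may depend on its sample, on public randomness, and on the messages of earlier batches. This is a special case of a blackboard protocol.

\begin{theorem}[Exponential families]\label{t.exp}
Under Assumption \ref{a.exp}, for all $n,k\ge1$ there are an $O(\Lambda)$-round protocol and an estimator $\widehat\theta\in\Theta$ such that
\[
\sup_{\theta\in\Theta}\E_\theta\, h^2(P_{\widehat\theta},P_\theta)\le C\,\frac{d^2\Lambda^6}{n(k\wedge d)}.
\]
\end{theorem}

The constant is absolute, so the family enters the bound only through $d$ and $\log B$. Apart from logarithms, the right side is the parametric rate $d/n'$ at sample size $n'=n(k\wedge d)/d$.

\begin{theorem}[Monotone families]\label{t.mon}
Under Assumption \ref{a.mon}, for all $n,k\ge1$ there are an $O(\Lambda)$-round protocol and an estimator $\widehat\theta\in\Theta$ such that
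\[
\sup_{\theta\in\Theta}\E_\theta\|P_{\widehat\theta}-P_\theta\|_\TV^2\le C\,\frac{d^2\Lambda^7}{n(k\wedge d)}.
\]
For $\alpha\in(0,1]$, the same bound with $\alpha^2$ in place of $k\wedge d$ is attained with one-bit, $\alpha$-locally private messages.
\end{theorem}

Here $\alpha$-local privacy means that, given the public randomness and the earlier messages, changing a sensor's sample changes the probability of each of its messages by a factor of at most $e^\alpha$.

\subsection{Applications}
We first compare Theorem \ref{t.exp} with the known lower bounds. The corollaries are proved in Appendix \ref{app.cor}.

\begin{corollary}[The extreme dependences on $k$]\label{c.extreme}
\leavevmode
\begin{enumerate}
\item Let $B\ge4$ and $n(k\wedge d)\ge d^2$. With the supremum taken over all families that satisfy Assumption \ref{a.exp},
\[
c\,\frac{d^2}{n(k\wedge d)}\le\sup R^\star(n,k,\Theta)\le C\,\frac{d^2\Lambda^6}{n(k\wedge d)}.
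\]
The lower bound holds already for a Gaussian location model.
\item Let a minimal exponential family satisfy Assumption \ref{a.exp}, and let $\Theta$ have an interior point. For all $k$, and all $n$ above a threshold depending on the family,
\[
c\,\frac{d^2}{n(2^k\wedge d)}\le R^\star(n,k,\Theta)\le C\,\frac{d^2\Lambda^6}{n(k\wedge d)}.
\]
\end{enumerate}
\end{corollary}

For $k=1$ and large $n$, every family in the second part thus has risk $d^2/n$ up to logarithms. In this sense the expectation of \cite{HOW} is correct for exponential families. The next two models have dependent coordinates and can be very badly conditioned.

\begin{corollary}[Ising models and general Gaussians]\label{c.ising}
Let $s\ge1$ and $\beta\ge1$. Consider either the Ising models on $\{\pm1\}^s$ with all couplings and fields in $[-\beta,\beta]$, or the Gaussians $\mathcal N(v,\Sigma)$ on $\R^s$ with $\|v\|_2\le\beta$ and $\beta^{-1}I\preceq\Sigma\preceq\beta I$. In both cases
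\[
R^\star(n,k,\Theta)\le C\,\frac{s^4\log^6(ens\beta)}{n(k\wedge s^2)}.
\]
\end{corollary}

The inverse temperature and the condition number appear only inside the logarithm. For bounded $k$, the factor $s^4$ is optimal by Corollary \ref{c.extreme}.

\begin{corollary}[Binary regression and mixtures]\label{c.glm}
The bounds of Theorem \ref{t.mon} hold for the following models.
\begin{enumerate}
\item $X=(z,y)$, where $z\in\R^d$ has a known law with $\E\|z\|_2<\infty$, and $y\in\{\pm1\}$ equals $1$ with probability $F(\ip\theta z)$. Here $F:\R\to[0,1]$ is known, nondecreasing and $1$-Lipschitz, $\|\theta\|_2\le\beta$, and $B=1\vee8\beta\,\E\|z\|_2$.
\item $p_\theta=\sum_{j=1}^d\theta_jq_j$, where $q_1,\dots,q_d$ are arbitrary known densities, $\theta$ is a probability vector, and $B=2d$.
\end{enumerate}
\end{corollary}

In the first model, total variation is the mean absolute error of the predicted probability. For logistic regression with standard Gaussian design and $\beta=1$, it is comparable to $\|\widehat\theta-\theta\|_2$, and the bound matches the squared $\ell_2$ case of \cite[Corollary 4]{HOW} up to logarithms. Corollary \ref{c.glm} gives the same prediction rate for degenerate designs and for nearly separable data.

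\section{The Localization Protocol}\label{sec.protocol}
We first put exponential families in a convenient form. Fix $\theta_0\in\Theta$. The functions $\log(p_\theta/p_{\theta_0})$ span a space of dimension at most $d+1$, and the diameter bound makes them bounded in $L^1(P_{\theta_0})$. Take a basis of this subspace of $L^1(P_{\theta_0})$ as the new $T$, the coordinates in this basis as the new $\theta$, and $P_{\theta_0}$ as $\mu$. After increasing $d$ by at most one, we may thus assume under Assumption \ref{a.exp} that $\Theta$ is bounded and
\begin{equation}\label{e.normal}
\log\frac{p_\theta(x)}{p_{\theta'}(x)}=\ip{\theta-\theta'}{T(x)}.
\end{equation}
The monotonicity and diameter conditions then hold under either assumption.

\subsection{Mean estimation in an arbitrary norm}
Each round estimates the mean of a random vector $Z$ in a norm $\|\cdot\|_K^*$. We shall need
\begin{equation}\label{e.moments}
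\|Z\|_2\le R,\qquad \E\|Z\|_2^2\le V,\qquad \sup_{u\in K}\E\big[\|Z\|_2\,|\ip uZ|\big]\le V.
\end{equation}

\begin{lemma}\label{l.mean}
Let $K$ be a symmetric convex body and $R,V>0$. Put $\omega=\E\|G\|_K^*$ and $S=1+\lceil\log_2(1\vee R/\sqrt V)\rceil$. There is a simultaneous $k$-bit protocol for $m$ sensors holding independent copies of $Z$ whose output $\widehat v$ satisfies
\[
\E\|\widehat v-\E Z\|_K^*\le C\left(\omega\sqrt{\frac{SV}{mk}}+\sqrt{\frac{\omega V\sqrt{\log 2m}}{m}}+\frac{\omega R\sqrt{\log 2m}}{m}\right)
\]
for every law of $Z$ that obeys \eqref{e.moments}. If $R\le\sqrt V$ and $\alpha\in(0,1]$, the bound with $\alpha^2$ in place of $k$ is attained with one-bit, $\alpha$-locally private messages.
\end{lemma}

The first term is the quantization error, and the other two are the sampling error. Below, $\omega$ will be about $d$. The sampling error becomes small once $m$ exceeds a multiple of $\omega$, and not of $\omega^2$. This is why all $k\le d$ bits are useful.

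\subsection{Halving the diameter}
A \emph{weight} is a measurable function $w:\mathcal X\to[0,1]$. Define
\[
J_w(\theta,\theta')\triangleq\int w\,(p_\theta-p_{\theta'})\ip{\theta-\theta'}T,
\]
and note that the integrand is nonnegative. A \emph{state} is a triple $(\Gamma,w,\tau)$ with $\Gamma\subseteq\Theta$ and $J_w(\theta,\theta')\le\tau$ for all $\theta,\theta'\in\Gamma$. We think of $\Gamma$ as the remaining candidates and of $1-w$ as the part of the sample space given up so far. The initial state is $(\Theta,1,B)$.

Fix a state in which $\Gamma$ has at least two points. The closed convex hull $K_0$ of $\Gamma-\Gamma$ is a symmetric convex body in its linear span, whose dimension we call $d'$. By the $MM^*$ estimate (Lemma \ref{l.mm}), there is a linear bijection $M$ from $\R^{d'}$ onto this span such that $K=M^{-1}K_0$ satisfies
\begin{equation}\label{e.position}
\E\|G\|_K^2\le1,\qquad \omega=\E\|G\|_K^*\le Cd\log(2d).
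\end{equation}
Put
\[
\widetilde T(x)=M^\top T(x),\qquad t(x)=\|\widetilde T(x)\|_2,\qquad f_u(x)=\ip u{\widetilde T(x)}.
\]
For $u\in K$, the function $f_u$ is a pointwise limit of convex combinations of the functions $\ip{\theta'-\theta''}T$ with $\theta',\theta''\in\Gamma$.

For a large absolute constant $C_1$, let
\begin{equation}\label{e.delta}
\delta=C_1\frac{d^2\Lambda^5}{n(k\wedge d)},\qquad L=\lceil\log_2(B/\delta)\rceil.
\end{equation}
Both theorems are trivial if $\delta\ge1$. We therefore assume $1/n\le\delta<1$, so that $1\le L\le2\Lambda$. Call a weight $w'\le w$ \emph{admissible} if $Z=w'(X)\widetilde T(X)$ satisfies \eqref{e.moments} under every $P_\theta$ with $\theta\in\Gamma$, where
\[
R=\tau/\delta,\qquad V=70\tau^2/\delta.
\]

\begin{lemma}\label{l.half}
Given an admissible weight $w'$, one round with at most $n/L$ new sensors produces a set $\Gamma'\subseteq\Gamma$ such that $(\Gamma',w',\tau/2)$ is a state. If the true parameter lies in $\Gamma$, then it lies in $\Gamma'$ with probability at least $1-1/(nL)$.
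\end{lemma}

\begin{proof}
Write $v_\theta=\E_\theta Z$. Run the protocol of Lemma \ref{l.mean} on $r=\lceil8\log(nL)\rceil$ disjoint groups of $m=\lfloor n/(Lr)\rfloor$ sensors. We have $r,S\le C\Lambda$, $\omega\le Cd\Lambda$, and $m\delta\ge cC_1d^2\Lambda^3/(k\wedge d)$. If the true parameter $\theta$ lies in $\Gamma$, each group therefore has expected error at most
\[
C\tau\left(\sqrt{\frac{d^2\Lambda^3}{m\delta k}}+\sqrt{\frac{d\Lambda^{3/2}}{m\delta}}+\frac{d\Lambda^{3/2}}{m\delta}\right)\le\frac\tau{100}
\]
in the norm $\|\cdot\|_K^*$, once $C_1$ is large enough. By the inequalities of Markov and Hoeffding, with probability at least $1-e^{-r/8}\ge1-1/(nL)$, more than half of the $r$ estimates lie within $\tau/25$ of $v_\theta$.

Let $\widehat v$ be the first point, in a fixed enumeration of $\mathbb Q^{d'}$, that lies within $\tau/20$ of more than half of the estimates. Set
\[
\Gamma'=\{\theta'\in\Gamma:\|v_{\theta'}-\widehat v\|_K^*\le\tau/4\},
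\]
or $\Gamma'=\emptyset$ if there is no such point. On the event above, $\widehat v$ exists and lies within $\tau/20+\tau/25$ of $v_\theta$, so $\theta\in\Gamma'$. In all cases, any $\theta',\theta''\in\Gamma'$ satisfy
\[
J_{w'}(\theta',\theta'')=\ip{M^{-1}(\theta'-\theta'')}{v_{\theta'}-v_{\theta''}}\le\|v_{\theta'}-v_{\theta''}\|_K^*\le\tau/2.\qedhere
\]
\end{proof}

The full protocol applies Lemma \ref{l.half} for $L$ rounds and outputs any remaining candidate $\widehat\theta$. It stops early if only one candidate remains, and outputs an arbitrary point of $\Theta$ if none does. Only countably many states can occur, so no measurability question arises. Every round begins with $\tau>\delta$.

With probability at least $1-1/n$, the true parameter $\theta$ is never eliminated. On this event, either $\widehat\theta=\theta$, or both parameters belong to the candidate sets of all $L$ rounds and the successive weights $w_0=1,w_1,\dots,w_L$ satisfy
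\begin{equation}\label{e.final}
J_{w_L}(\theta,\widehat\theta)\le\delta,\qquad 1-w_L=\sum_{\ell=1}^L(w_{\ell-1}-w_\ell).
\end{equation}
The two distributions are thus close on the part of the space that was kept. It remains to control the part that was given up.

\section{Upper Bounds via Geometric Inequalities}\label{sec.geo}
The map $M$ was chosen from the shape of $\Gamma$ alone, without reference to the law of $T(X)$. This leads to the following question.

\begin{question}
Does every state have an admissible weight that gives up little, for all candidates at once?
\end{question}

A state controls $\ip{\theta'-\theta''}T$ only through $P_{\theta'}$ and $P_{\theta''}$. We need control under a third candidate $P_\theta$. Once this is available, convexity extends it to all of $K$. By \eqref{e.position}, a Gaussian vector typically lies in a constant multiple of $K$, so averaging over it controls the Euclidean norm $t$.

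\subsection{Proof of Theorem \ref{t.exp} via Three-Point Inequality I}
Let $\psi(v)=v^2$ for $|v|\le1$ and $\psi(v)=2|v|-1$ otherwise. This function is even and convex, and it satisfies
\begin{equation}\label{e.psi}
\psi(\lambda v)\le(1\vee\lambda^2)\psi(v),\qquad \psi(v+v')\le2\psi(v)+2\psi(v'),\qquad \psi(v)\le4v(1-e^{-v}).
\end{equation}
The last inequality follows from $\psi(v)\le2(v^2\wedge|v|)$ and $v(1-e^{-v})\ge(1-e^{-1})(v^2\wedge|v|)$.

\begin{lemma}[Three-Point Inequality I]\label{l.three1}
Suppose that \eqref{e.normal} holds. For every $\theta\in\Gamma$ and $u\in K$,
\[
\int w\,p_\theta\,\psi(f_u)\le16\tau,\qquad \int w\,p_\theta\,\psi(t)\le51\tau.
\]
\end{lemma}

\begin{proof}
Let $\theta'\in\Gamma$ and $f=\ip{\theta-\theta'}T$. Then $(p_\theta-p_{\theta'})f=p_\theta f(1-e^{-f})$, so \eqref{e.psi} gives $\int wp_\theta\psi(f)\le4\tau$. Writing $\theta'-\theta''=(\theta'-\theta)+(\theta-\theta'')$, we obtain
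\[
\int wp_\theta\,\psi(\ip{\theta'-\theta''}T)\le16\tau\qquad\text{for all }\theta',\theta''\in\Gamma.
\]
Convexity and Fatou's lemma give the first claim.

For fixed $x$ we have $\E|f_G(x)|=\sqrt{2/\pi}\,t(x)$. By Jensen's inequality and \eqref{e.psi}, $\E\psi(f_G(x))\ge\frac2\pi\psi(t(x))$. Applying the first claim to $G/\|G\|_K$ and using \eqref{e.position},
\[
\int wp_\theta\psi(t)\le\frac\pi2\cdot16\tau\cdot\E(1+\|G\|_K^2)\le16\pi\tau\le51\tau.\qedhere
\]
\end{proof}

Now take $w'=w\,\ind(t\le R)$, and recall that $R=\tau/\delta\ge1$. Wherever $t\le R$, we have
\[
t^2\le R\,\psi(t),\qquad t\,|f_u|\le R\,(\psi(t)+\psi(f_u)).
\]
The second inequality follows from the first if $|f_u|\le t$, and otherwise from $t|f_u|\le f_u^2\wedge R|f_u|$. By Lemma \ref{l.three1}, both expectations in \eqref{e.moments} are at most $67\tau R\le V$, so $w'$ is admissible. Since $\psi(t)\ge R$ wherever $t>R$, the same lemma gives
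\[
\int(w-w')\,p_\theta\le51\tau/R=51\delta\qquad\text{for all }\theta\in\Gamma.
\]

Use this weight in every round. The quantity $(\sqrt a-\sqrt b)^2$ is at most $(a-b)\log(a/b)$ and also at most $a+b$. Hence \eqref{e.final} implies
\[
h^2(P_{\widehat\theta},P_\theta)\le J_{w_L}(\theta,\widehat\theta)+\int(1-w_L)(p_\theta+p_{\widehat\theta})\le(1+102L)\,\delta.
\]
The event that $\theta$ is eliminated adds at most $2/n$ to the risk. Together with \eqref{e.delta} and $L\le2\Lambda$, this proves Theorem \ref{t.exp}.

\subsection{Proof of Theorem \ref{t.mon} via Three-Point Inequality II}
Lemma \ref{l.three1} does not extend to monotone families. Where the link function is flat, the linear statistic may vary greatly while the density stays the same. We therefore measure each density by its deviation from a pointwise median.

\begin{lemma}[Three-Point Inequality II]\label{l.three2}
Suppose that Assumption \ref{a.mon} holds. There is a function $\varphi\ge0$ with $\int\varphi\le2$ such that, for every $\theta\in\Gamma$ and $u\in K$,
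\[
\int w\,|p_\theta-\varphi|\,|f_u|\le10\tau,\qquad \int w\,|p_\theta-\varphi|\,t\le13\tau.
\]
\end{lemma}

\begin{proof}
Let $\nu$ be any finitely supported probability measure on $\Gamma$, and write $U_\theta=\ip\theta T$. For each $x$, let $\vartheta(x)$ be the first point of the support of $\nu$ for which $U_{\vartheta(x)}(x)$ is a $\nu$-median of $\theta\mapsto U_\theta(x)$. Set $\varphi(x)=p_{\vartheta(x)}(x)$. By monotonicity $\varphi\le2\int p_\theta\,\nu(d\theta)$, so $\int\varphi\le2$. At a fixed $x$, define
\[
a_\theta=|p_\theta-\varphi|,\qquad b_\theta=|U_\theta-U_{\vartheta(x)}|,\qquad j(\theta,\theta')=|p_\theta-p_{\theta'}|\,|U_\theta-U_{\theta'}|.
\]

If $U_\theta$ and $U_{\theta'}$ lie weakly on opposite sides of the median, then $j(\theta,\theta')=(a_\theta+a_{\theta'})(b_\theta+b_{\theta'})$. For any $\theta\in\Gamma$, this happens for a set of $\theta'$ of $\nu$-measure at least $1/2$. Therefore $a_\theta b_\theta\le2\int j(\theta,\theta')\,\nu(d\theta')$, and $\int w\,a_\theta b_\theta\le2\tau$.

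Next, for all $\theta,\theta'\in\Gamma$,
\[
a_\theta b_{\theta'}\le a_\theta b_\theta+a_{\theta'}b_{\theta'}+j(\theta,\theta').
\]
Indeed, on opposite sides of the median the last term suffices. On the same side, either $b_{\theta'}\le b_\theta$, or monotonicity gives $a_\theta\le a_{\theta'}$. Thus $\int w\,a_\theta b_{\theta'}\le5\tau$. Since $|U_{\theta'}-U_{\theta''}|\le b_{\theta'}+b_{\theta''}$, convexity and Fatou's lemma give the first claim. The second follows from $t=\sqrt{\pi/2}\,\E|f_G|$ and $\E\|G\|_K\le1$.
\end{proof}

Put $\varepsilon=\sqrt\delta$ and $\sigma=\tau/\varepsilon$. Let $\mathcal W$ be the set of weights $w'\le w\,\ind(t\le\sigma)$ such that
\[
\int w'p_\theta|f_u|\le20\sigma\qquad\text{for all }\theta\in\Gamma,\ u\in K.
\]
For $w'\in\mathcal W$ we have $\|Z\|_2\le\sigma\le R$, and both expectations in \eqref{e.moments} are at most $20\sigma^2\le V$. So every member of $\mathcal W$ is admissible. We claim that some $w'\in\mathcal W$ satisfies
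\begin{equation}\label{e.loss}
\int(w-w')\,|p_\theta-p_{\theta'}|\le30\varepsilon\qquad\text{for all }\theta,\theta'\in\Gamma.
\end{equation}

Each $f_u$ is bounded on $\{t\le\sigma\}$, so $\mathcal W$ is convex and weak-$*$ compact in $L^\infty(\mu)$. The left side of \eqref{e.loss} is affine and weak-$*$ continuous in $w'$. By the minimax theorem (Lemma \ref{l.standard}), it suffices to achieve \eqref{e.loss} on average over any given finitely supported law of the pair $(\theta,\theta')$.

Let $\nu$ be the average of the two marginals of this law. Take $\varphi$ from Lemma \ref{l.three2}, and put
\[
\bar a=\int|p_\theta-\varphi|\,\nu(d\theta),\qquad w'=w\,\ind(t\le\sigma,\ \bar a\ge\varepsilon\varphi).
\]
Wherever $w'>0$, every $\theta\in\Gamma$ satisfies $p_\theta\le\bar a/\varepsilon+|p_\theta-\varphi|$. Lemma \ref{l.three2} then gives $\int w'p_\theta|f_u|\le10\tau/\varepsilon+10\tau\le20\sigma$, so $w'\in\mathcal W$. By the triangle inequality through $\varphi$, the average of the left side of \eqref{e.loss} is at most
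\[
2\int(w-w')\,\bar a\le2\left(\varepsilon\int\varphi+\frac1\sigma\int w\,\bar a\,t\right)\le2(2\varepsilon+13\varepsilon).
\]
This proves the claim.

Use a weight satisfying \eqref{e.loss} in every round. By the Cauchy--Schwarz inequality and the Lipschitz condition,
\[
\left(\int w_L|p_\theta-p_{\widehat\theta}|\right)^2\le3\int w_L\frac{(p_\theta-p_{\widehat\theta})^2}{p_\theta+p_{\widehat\theta}+q}\le3J_{w_L}(\theta,\widehat\theta).
\]
Hence \eqref{e.final} implies $\int|p_\theta-p_{\widehat\theta}|\le(\sqrt3+30L)\sqrt\delta$. Squaring, and adding $1/n$ for the event that $\theta$ is eliminated, proves the first part of Theorem \ref{t.mon}.

For the private version, define $\delta$ with $\alpha^2$ in place of $k\wedge d$. Weights in $\mathcal W$ give $\|Z\|_2\le\sigma\le\sqrt V$, so the private protocol of Lemma \ref{l.mean} applies with $\sigma$ in place of $R$. The proof of Lemma \ref{l.half} then goes through with $\alpha^2$ in place of $k$, and the rest is unchanged.

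\section{Discussions}\label{sec.discussion}
\subsection{Limits of the Upper Bound}
Call a set of distributions \emph{hard} for a class of protocols if, for every protocol in the class and every estimator $\widehat P$, some member $P$ of the set has $\|\widehat P-P\|_\TV>1/10$ with probability at least $1/4$.

\begin{proposition}\label{p.limits}
\leavevmode
\begin{enumerate}
\item \textbf{Interaction.} For every integer $N\ge1$, there is a family satisfying Assumption \ref{a.exp} with $d=4$ and $B=9N^4$ that is hard for $\Pi_{\mathsf{SMP}}$ whenever $n2^k\le\sqrt N/4$.
\item \textbf{Structure.} For every $d\ge2$, there is a family of densities with values in $[1/2,3/2]$, multilinear in $\theta\in[0,1]^d$, that is hard for $\Pi_{\mathsf{BB}}$ whenever $n2^k\le2^d/16$.
\item \textbf{Specification.} For every large even $s$, there is a family satisfying Assumption \ref{a.exp} with $\log(dB)=O(s^{3/4}\log s)$ whose total variation neighborhood of radius $Ce^{-4\sqrt s}$ is hard for $\Pi_{\mathsf{BB}}$ whenever $n2^k\le2^s/(16(s+1))$.
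\end{enumerate}
\end{proposition}

The first part shows that, for fixed $k$, simultaneous protocols can need a power of $B$ sensors where Theorem \ref{t.exp} needs a power of $\log B$. Separations of a similar kind are known for learning halfspaces \cite{DF}. The second part is the familiar hardness of learning parities with limited communication \cite{SVW}. The third uses the low-rank approximation of the parity matrix due to Alman and Williams \cite{AW}. It rules out a version of Theorem \ref{t.exp} for misspecified models in which the approximation error is multiplied by a polylogarithmic factor.

\subsection{Comparison with the Geometric Lower Bounds}
The lower bounds of \cite{HOW} are local: they limit how much of the score at one parameter can survive quantization. An upper bound must also find that parameter, and before it is found the remaining candidates may have almost disjoint supports. The three-point inequalities deal with this. Candidates that are far apart force a large $\tau$, which raises the tolerated error as much as it raises the noise. As a result, every halving of $\tau$ costs the same number of sensors, from $\tau=B$ down to $\tau=\delta$.

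We have not optimized the powers of $\Lambda$. Two larger questions remain open here: whether the same rate holds for regression with an unknown design, and whether it holds for all models whose log-likelihood is concave in $\theta$.

\appendix
\section{Auxiliary Lemmas}
\begin{lemma}[$MM^*$ estimate {\cite{FT}, \cite[Chapters 2--3]{Pis}}]\label{l.mm}
Every symmetric convex body in $\R^d$ has an invertible linear image $K$ such that $\E\|G\|_K^2\le1$ and $\E\|G\|_K^*\le Cd\log(2d)$.
\end{lemma}

\begin{lemma}\label{l.standard}
Let $\epsilon_1,\dots,\epsilon_m$ be independent uniform signs.
\begin{enumerate}
\item (Symmetrization \cite{LT}.) For independent $Y_i$ and a separable class of integrable functions $f$,
\[
\E\sup_f\sum_i(f(Y_i)-\E f(Y_i))\le2\,\E\sup_f\sum_i\epsilon_if(Y_i).
\]
\item (Contraction \cite{LT}.) For bounded $A\subseteq\R^m$ and $R$-Lipschitz functions $\phi_i$ with $\phi_i(0)=0$,
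\[
\E\sup_{a\in A}\sum_i\epsilon_i\phi_i(a_i)\le R\,\E\sup_{a\in A}\sum_i\epsilon_ia_i.
\]
\item (Minimax \cite{Fan}.) Let $\mathcal W$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal V$ be convex. If $\Phi:\mathcal W\times\mathcal V\to\R$ is affine in each argument and continuous in the first, then $\min_{\mathcal W}\sup_{\mathcal V}\Phi=\sup_{\mathcal V}\min_{\mathcal W}\Phi$.
\end{enumerate}
\end{lemma}

\section{Proof of Lemma \ref{l.mean}}
Let $Z_1,\dots,Z_m$ be the sensors' vectors and let $\bar Z$ be their average. We bound $\widehat v-\bar Z$ and $\bar Z-\E Z$ separately.

\subsection{Quantization error}
Let $R_j=2^j\sqrt V$ for $0\le j<S$. Shell $0$ is $\{\|z\|_2\le R_0\}$, and shell $j\ge1$ is $\{R_{j-1}<\|z\|_2\le R_j\}$. These shells cover the ball of radius $R$.

For each of the $mk$ bits, the public randomness supplies an independent triple $(j,g,\upsilon)$. Its entries are independent: $j$ is a uniform shell index, $g$ is a standard Gaussian vector, and $\upsilon$ is uniform on $[0,1]$. A sensor holding $Z$ sends
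\[
b=\ind\big(Z\text{ lies in shell }j,\ \ \ip gZ>0,\ \ \upsilon R_j\le\|Z\|_2\big).
\]
The processor sets $\xi=\sqrt{2\pi}\,SR_jb$ and lets $\widehat v$ be the average of the $mk$ vectors $\xi g$.

For a unit vector $e$ we have $\E[g\,\ind(\ip ge>0)]=e/\sqrt{2\pi}$, so $\E[\xi g\mid Z]=Z$. If $Z$ lies in shell $j_0$, then
\[
\E[\xi^2\mid Z]=\pi SR_{j_0}\|Z\|_2\le\pi S(V+2\|Z\|_2^2).
\]
Hence $\E\xi^2\le3\pi SV$.

Given the data, the $mk$ vectors $\xi g$ are independent, so we may symmetrize them with independent signs $\epsilon$. The number $\xi$ depends on $g$ only through the sign of $\ip gZ$. Given that sign, $\epsilon g$ is still standard Gaussian. Conditionally on all the $\xi$, the sum $\sum\epsilon\xi g$ therefore has the law of $(\sum\xi^2)^{1/2}G$. It follows that
\[
\E\|\widehat v-\bar Z\|_K^*\le\frac{2\omega}{mk}\,\E\Big(\sum\xi^2\Big)^{1/2}\le2\omega\sqrt{\frac{3\pi SV}{mk}}.
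\]

In the private case $S=k=1$. The sensor flips $b$ with probability $1/(1+e^\alpha)$ and sends the resulting bit $b'$, which is $\alpha$-locally private. The processor replaces $b$ by the unbiased estimate $((e^\alpha+1)b'-1)/(e^\alpha-1)$, whose absolute value is at most $2/\alpha$. Then $\xi^2\le8\pi V/\alpha^2$, and the same argument applies.

\subsection{Sampling error}
Put $\lambda=\sqrt{2\log 2m}$. We start with an inequality for fixed vectors.

\begin{lemma}\label{l.width}
For vectors $z_1,\dots,z_m$, let $W=\sup_{u\in K}\sum_i\|z_i\|_2|\ip u{z_i}|$. If $g_1,\dots,g_m$ are independent standard Gaussian variables, then
\[
\E\Big\|\sum_ig_iz_i\Big\|_K^*\le2\sqrt{\omega\lambda W}.
\]
\end{lemma}

\begin{proof}
We may assume that all $z_i$ are nonzero. For $\eta>0$, let $Y=\sum_ig_iz_i+\eta G$ with $G$ independent of the $g_i$. Its covariance matrix is $\Sigma=\sum_iz_iz_i^\top+\eta^2I$. The variable $\gamma_i=\E[g_i\mid Y]=z_i^\top\Sigma^{-1}Y$ is a centered Gaussian with variance $z_i^\top\Sigma^{-1}z_i\le\|z_i\|_2^2/\eta^2$. Hence $\E\max_i|\gamma_i|/\|z_i\|_2\le\lambda/\eta$.

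Let $u(Y)\in K$ be the almost surely unique maximizer of $\ip uY$. By Jensen's inequality, and then by conditioning on $Y$,
\[
\E\Big\|\sum_ig_iz_i\Big\|_K^*\le\E\|Y\|_K^*=\E\sum_i\gamma_i\ip{u(Y)}{z_i}+\eta\,\E\ip{u(Y)}G\le\frac{\lambda W}\eta+\eta\omega.
\]
Optimizing over $\eta$ gives the claim.
\end{proof}

Let $\rho=\E\|\sum_i\epsilon_iZ_i\|_K^*$, and let $W$ be defined from $Z_1,\dots,Z_m$. The map $a\mapsto\|Z_i\|_2|a|$ is $R$-Lipschitz. So \eqref{e.moments}, symmetrization and contraction give $\E W\le mV+2R\rho$. Writing $g_i=\epsilon_i|g_i|$ and using Jensen's inequality and Lemma \ref{l.width}, we find
\[
\rho\le\sqrt{\pi/2}\ \E\Big\|\sum_ig_iZ_i\Big\|_K^*\le\sqrt{2\pi\omega\lambda\,(mV+2R\rho)}.
\]
Solving this inequality gives $\rho\le\sqrt{2\pi\omega\lambda mV}+4\pi\omega\lambda R$. Since $\E\|\bar Z-\E Z\|_K^*\le2\rho/m$ by symmetrization, Lemma \ref{l.mean} follows.

\section{Proof of Corollaries}\label{app.cor}
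\subsection{Proof of Corollary \ref{c.extreme}}
The upper bounds are Theorem \ref{t.exp}. For the lower bounds we use two results of \cite[Theorem 3 and Corollary 5]{BHO} on blackboard protocols, for a parameter ranging over a cube of half-side $b$.
\begin{itemize}
\item For $\mathcal N(\theta,I_d)$ with $nb^2(k\wedge d)\ge d$, the squared $\ell_2$ risk is at least $cd^2/(n(k\wedge d))$.
\item For a smooth model whose Fisher information is at most $I_0\cdot I_d$ on the cube, it is at least $d^2/(I_02^kn+d\pi^2/b^2)$.
\end{itemize}
The van Trees inequality for the full sample gives the second bound with $d$ in place of $2^k$. All these bounds hold for the Bayes risk under a fixed prior, so public randomness does not affect them.

If $h^2(P_\theta,P_{\theta'})\ge c\|\theta-\theta'\|_2^2$ on the cube, the bounds transfer to $R^\star$ up to a constant. Indeed, replacing $\widehat P$ by a Hellinger-nearest member of the cube at most doubles its error.

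For the first part, take the Gaussian model with $b=d^{-1/2}$. The symmetrized KL divergence is $\|\theta-\theta'\|_2^2\le4$, and $h^2=2(1-e^{-\|\theta-\theta'\|_2^2/8})\ge c\|\theta-\theta'\|_2^2$.

For the second part, change coordinates linearly so that the Fisher information $\nabla^2A$ is the identity at an interior point of $\Theta$. We have
\[
h^2(P_\theta,P_{\theta'})=2-2\exp\left(A\Big(\frac{\theta+\theta'}2\Big)-\frac{A(\theta)+A(\theta')}2\right).
\]
On a small enough cube around that point, $\nabla^2A\preceq2I_d$ and $h^2\ge\|\theta-\theta'\|_2^2/8$. The claim follows for $n\ge d/b^2$.

\subsection{Proof of Corollaries \ref{c.ising} and \ref{c.glm}}
\noindent\textbf{Ising models.} Here $d=s(s+1)/2$, and the symmetrized KL divergence is $\ip{\theta-\theta'}{\E_\theta T-\E_{\theta'}T}\le4\beta d$.

\medskip\noindent\textbf{Gaussians.} Here $d=s(s+3)/2$, and the explicit formula for the symmetrized KL divergence bounds it by $s\beta^2+4\beta^3$.

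\medskip\noindent\textbf{Binary regression.} Let $\mu$ be the product of the law of $z$ with counting measure on $\{\pm1\}$. Take $T(z,y)=2yz$ and $q=1/2$. The monotonicity and Lipschitz conditions follow from those on $F$. The diameter is at most $\sup4\E|\ip{\theta-\theta'}z|\le8\beta\,\E\|z\|_2$.

\medskip\noindent\textbf{Mixtures.} Take $q=\frac1d\sum_jq_j$ and $T_j=q_j/q$, with $T_j=0$ where $q=0$. Then $p_\theta=q\ip\theta T$ and $0\le\ip\theta T\le d$. This gives all three conditions with $B=2d$.

\section{Proof of Proposition \ref{p.limits}}
\subsection{Interaction}
Let $z$ be uniform on $\{1,\dots,N\}$ and let $y\sim\mathcal N(az+b,1)$ given $z$, where $a\in[0,N]$ and $b\in[0,N^2+1]$. These laws $P_{a,b}$ form an exponential family with $T=(yz,y,z^2,z)$. Its diameter is at most $(2N^2+1)^2\le9N^4$.

Fix the public randomness, a sensor, and one of its $2^k$ messages. Let $F_z(u)\in[0,1]$ be the probability of that message given $z$ when $y\sim\mathcal N(u,1)$, and put $D_z(u)=F_z(u+1)-F_z(u)$. Then $|D_z|\le1$, and the integral of $D_z$ over any interval has absolute value at most $1$. Replacing $b$ by $b+1$ changes the probability of the message by
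\[
\Delta(a,b)=\frac1N\sum_{z=1}^ND_z(az+b).
\]

Let $(a,b)$ be uniform on $[0,N]\times[0,N^2]$. For $z\ne z'$, the pair $(az+b,az'+b)$ is uniform on a parallelogram of area at least $N^3$, and its second coordinate lies in $[0,2N^2]$. Integrating first over the first coordinate gives $|\E D_z(az+b)D_{z'}(az'+b)|\le2/N$. Therefore $\E\Delta^2\le3/N$.

Sum over messages and sensors, and average over the public randomness. We find a pair $(a,b)$ for which the transcripts under $P_{a,b}$ and $P_{a,b+1}$ are within $n2^{k-1}\sqrt{3/N}\le1/2$ in total variation. Since $\|P_{a,b}-P_{a,b+1}\|_\TV>1/5$, any estimator errs by more than $1/10$ with probability at least $1/4$ under one of them.

\subsection{Structure and specification}
For binary vectors $x,y$, let $x\cdot y$ be their integer inner product, and let $\chi_y(x)=(-1)^{x\cdot y}$. Let $Q_*$ be the uniform distribution and let $\kappa=\tanh(1/2)<1/2$. For $y\ne0$, let $Q_y$ have density $1+\kappa\chi_y$ with respect to $Q_*$. This density is proportional to $e^{\chi_y/2}$. Distinct $Q_y$ are at total variation distance $\kappa/2>1/5$.

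We claim that any $N\ge4$ of the $Q_y$ are hard for $\Pi_{\mathsf{BB}}$ when $n2^k\le N/16$. Fix the randomness of the protocol. Each transcript $\zeta$ then corresponds to a product set $\prod_iA_{i,\zeta}$. Write $\mathsf P_y$ and $\mathsf P_*$ for the laws of the transcript. Since $dQ_y/dQ_*\ge1/2$, the computation in \cite[Section 3.2]{HOW} gives
\[
\KL(\mathsf P_*\|\mathsf P_y)\le2\sum_{i=1}^n\sum_\zeta\Big(\prod_{i'\ne i}Q_*(A_{i',\zeta})\Big)\frac{(Q_y(A_{i,\zeta})-Q_*(A_{i,\zeta}))^2}{Q_*(A_{i,\zeta})}.
\]
Moreover $\sum_\zeta\prod_{i'\ne i}Q_*(A_{i',\zeta})=2^k$ by \cite[Lemma 2]{HOW}. By Bessel's inequality, the last fraction sums over $y$ to at most $1/4$. The average divergence is thus at most $n2^k/(2N)\le1/32$. By Pinsker's inequality, $y$ is identified with average probability at most $1/N+1/8<1/2$. An estimate within $1/10$ of $Q_y$ would identify $y$, so the claim follows.

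For the second part of the proposition, take the densities
\[
1+\kappa(-1)^{x_0}\prod_{j=1}^d(1-2\theta_jx_j)
\]
with respect to the uniform distribution on $\{0,1\}^{d+1}$. The $2^d$ vertices $\theta$ give the distributions $Q_{(1,\theta)}$.

For the third part, let $y\in\{0,1\}^s$ range over the vectors of weight $s/2$. There are at least $2^s/(s+1)$ of them. Let $I$ be the shortest interval with odd integer endpoints that contains $[s/4-s^{3/4},s/4+s^{3/4}]$, and let $D=O(s^{3/4})$ be its length. Let $g$ be the polynomial of degree $D$ with $g(u)=(-1)^u/2$ at the integers of $I$. All $D$ roots of $g$ lie in $I$, and $g=-1/2$ at both endpoints. Hence $g\le-1/2$ outside $I$.

Let $P_y$ have density proportional to $\exp(g(x\cdot y))$ on $\{0,1\}^s$. The exponent is a polynomial of degree at most $D$ in $x$, so the $P_y$ form an exponential family with $d\le(s+1)^D$. Lagrange's formula gives $|g|\le(D+1)s^D$ on $[0,s]$, so we may take $\log B=O(D\log s)$.

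The functions $\exp(g(x\cdot y))$ and $\exp(\chi_y(x)/2)$ agree when $x\cdot y\in I$, and elsewhere the first is no larger than the second. By Hoeffding's inequality, $Q_*(x\cdot y\notin I)\le2e^{-4\sqrt s}$. Therefore $\|P_y-Q_y\|_\TV\le Ce^{-4\sqrt s}$. The stated neighborhood thus contains all these $Q_y$, and the claim above completes the proof.

\end{document}
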